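\documentclass[envcountsect,envcountsame]{llncs}
\usepackage{amssymb,amsmath,MnSymbol}
\usepackage[right=3cm,left=3cm]{geometry}

\renewcommand{\phi}{\varphi}
\newcommand{\JTO}{\mathsf{JTO}}
\newcommand{\CS}{\mathsf{CS}}
\newcommand{\MCS}{\mathsf{MCS}}
\newcommand{\Fm}{\mathsf{Fm}}
\newcommand{\Prop}{\mathsf{Prop}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{{\bigcirc}}
\newcommand{\Yw}{\text{\textcircled{\scriptsize\itshape w}}}
\newcommand{\Ys}{\text{\textcircled{\scriptsize\itshape s}}}
\newcommand{\until}{\mathbin{\mathcal{U}}}
\newcommand{\since}{\mathbin{\mathcal{S}}}
\newcommand{\once}{{\diamondminus}}
\newcommand{\sofar}{{\boxminus}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\sys}{\mathcal{I}}
\newcommand{\runs}{\mathcal{R}}
\newcommand{\ax}[1]{\textup{(\textsf{#1})}}

\begin{document}

\title{A short completeness proof for the temporal logic of epistemic and
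normative justifications with duality axioms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We give a short, self-contained proof that Ghari's logic of justification,
time and obligation is sound and complete for its Fitting semantics and its
neighborhood semantics, for every constant specification and every finite set
of premises. The published formulation needs three corrections, which we make:
two duality axioms for the temporal operators are added, the sum condition on
evidence is restored, and truth in neighborhood models is evaluated at points
of runs. We show that without them the statement is false or ambiguous. Our
countermodel is a single sequence of maximal consistent sets with trivial
accessibility relations. No completeness theorem for temporal logic is assumed.
\end{abstract}

\section{Introduction}

In a justification logic, a statement of knowledge carries a term that names
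the evidence for it. The subject began with Artemov's Logic of Proofs
\cite{Art01}. Bucheli, Ghari and Studer \cite{BGS17} combined that logic with
linear temporal logic, and Ghari \cite{Gha18,Gha23} added past operators. Terms
can also stand for the reasons behind obligations (see e.g.\ \cite{FGLS21}).
The logic $\JTO$ of \cite{Gha21} has both kinds of terms, together with past
and future operators. The main theorem of that paper is that $\JTO$ is sound
and complete, for any constant specification and finitely many premises, with
respect to F-interpreted systems and to interpreted-neighborhood systems
\cite[Theorems 5.11, 5.12, 6.10 and 6.11]{Gha21}.

The proof in \cite{Gha21} follows the method of
\cite{HMV04,BGS17,Gha18}.\footnote{Numbered references to Ghari's results, and
comparisons with his proofs, concern the arXiv texts \cite{Gha18,Gha21}.}
Maximal consistent sets are cut down to finite sets. One shows that each finite
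set lies on an ``acceptable'' sequence, which begins at an initial set and
fulfils its until formulas. This step is imported from earlier work; in
\cite[Section 4]{Gha18}, ten lemmas precede the first treatment of until
formulas. All acceptable sequences are then taken as runs, two families of
canonical accessibility relations are defined on the finite sets, and their
properties are verified.

The proof given here is simpler in three ways.
\begin{enumerate}
\item The construction starts at time $0$, from the formula ``$\chi$ will
fail''. No predecessors or backward paths are constructed, and the since
operator is handled by its recursion alone.
\item Pending until formulas are not tracked. We only make each formula
$\Diamond\psi\to\psi$, for $\psi$ in a finite set, occur infinitely often.
These formulas act like Henkin's witness axioms.
\item There is one run, and each of its moments keeps a whole maximal
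consistent set. The evidence conditions are then just the axioms, and the
accessibility relations can be equality and the empty relation.
\end{enumerate}
The neighborhood countermodel is the same run, with one extra state for each
formula.

The formulation in \cite{Gha21} has to be corrected in three places. First, the
printed calculus does not derive the valid formulas
$\Diamond\phi\to\neg\Box\neg\phi$ and their past analogues
(Lemma~\ref{lem:indep}), so we add them. They are equivalent to induction rules
that the earlier work already treats as derivable (Remark~\ref{rem:rules}).
Second, the sum condition on evidence, present in \cite{BGS17}, is missing, and
soundness fails without it (Remark~\ref{rem:sum}). Third, the truth clauses for
neighborhood systems are ambiguous when a state occurs more than once, so we
evaluate them at points of runs (Remark~\ref{rem:points}). No restriction is
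placed on formulas, agents or constant specifications.

Several of the ideas we use are known. Doing without accessibility by means of
syntactic evidence is due to Mkrtychev \cite{Mkr97}, and Ghari \cite{Gha23}
gives a semantics of this kind for temporal justification logics without
obligations. Applying an induction axiom to a formula that describes the
reachable states is classical \cite{GPSS80,KP81,Gol92};
Lemma~\ref{lem:witness} is a version of that argument, closest to
\cite[Lemma 12]{BGS17}. Passing from satisfiability at some time to
satisfiability at time $0$ is familiar in temporal logic with past operators
(cf.\ \cite{LP00}). Separating equivalent formulas by non-normal states goes
back to Rantala \cite{Ran82} and is used for justification logics in
\cite{LS19,FGLS21}. Our contribution is to arrange these ideas so that the
rest of the canonical construction is no longer needed.

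Sections~\ref{sec:language} and~\ref{sec:axioms} fix the language and the
calculus. Section~\ref{sec:semantics} defines F-interpreted systems and checks
soundness. The completeness proof is in Section~\ref{sec:completeness}, and
Section~\ref{sec:nbhd} carries it over to neighborhoods.

\section{Language}\label{sec:language}

Fix finitely many agents $i$ and countable sets of constants $c$, variables $x$
and atoms $p\in\Prop$. Epistemic terms are built from constants and variables
by the binary operations $\cdot$ and $+$ and the unary operation $!$. Normative
terms are built from them by $\cdot$ and the unary operation $\ddagger$. The
set $\Fm$ of formulas is given by
\[
\phi ::= p \mid \bot \mid \phi\to\phi \mid \X\phi \mid \Yw\phi \mid
\phi\until\phi \mid \phi\since\phi \mid [t]_i\phi \mid [t]^\Ob_i\phi .
\]
Throughout, a term inside $[\ ]_i$ is epistemic and a term inside
$[\ ]^\Ob_i$ is normative. We put $\neg\phi:=\phi\to\bot$, define
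$\top,\lor,\land,\leftrightarrow$ as usual, and abbreviate
\[
\Ys\phi:=\neg\Yw\neg\phi,\quad
\Diamond\phi:=\top\until\phi,\quad
\Box\phi:=\neg\Diamond\neg\phi,\quad
\once\phi:=\top\since\phi,\quad
\sofar\phi:=\neg\once\neg\phi .
\]
Subformulas are defined as usual. In particular, $\phi$ is a subformula of
$[t]_i\phi$ and of $[t]^\Ob_i\phi$.

\section{Axioms}\label{sec:axioms}

The calculus of \cite{Gha21} has all propositional tautologies and the
following schemes as axioms.

\medskip\noindent\textbf{Temporal axioms:}
\begin{align*}
&M(\phi\to\psi)\to(M\phi\to M\psi),\quad M\in\{\X,\Yw,\Box,\sofar\}
  &&\ax{k}\\
&\X\neg\phi\leftrightarrow\neg\X\phi &&\ax{fun}\\
&\Box(\phi\to\X\phi)\to(\phi\to\Box\phi) &&\ax{ind}\\
&\phi\until\psi\to\Diamond\psi &&\ax{U1}\\
&\phi\until\psi\leftrightarrow\psi\lor(\phi\land\X(\phi\until\psi))
  &&\ax{U2}\\
&\Ys\phi\to\Yw\phi &&\ax{sw}\\
&\once\Yw\bot &&\ax{initial}\\
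&\sofar(\phi\to\Yw\phi)\to(\phi\to\sofar\phi) &&\ax{past ind}\\
&\phi\since\psi\to\once\psi &&\ax{S1}\\
&\phi\since\psi\leftrightarrow\psi\lor(\phi\land\Ys(\phi\since\psi))
  &&\ax{S2}\\
&\phi\to\X\Ys\phi &&\ax{FP}\\
&\phi\to\Yw\X\phi &&\ax{PF}
\end{align*}
\textbf{Justification axioms:}
\begin{align*}
&[t]_i(\phi\to\psi)\to([s]_i\phi\to[t\cdot s]_i\psi) &&\ax{application}\\
&[t]_i\phi\to[t+s]_i\phi,\qquad [s]_i\phi\to[t+s]_i\phi &&\ax{sum}\\
&[t]_i\phi\to\phi &&\ax{factivity}\\
&[t]_i\phi\to[!t]_i[t]_i\phi &&\ax{positive introspection}\\
&[t]^\Ob_i(\phi\to\psi)\to([s]^\Ob_i\phi\to[t\cdot s]^\Ob_i\psi)
  &&\ax{application-$\Ob$}\\
&[t]^\Ob_i\phi\to\neg[t]^\Ob_i\neg\phi &&\ax{no conflicts}\\
&[\ddagger t]^\Ob_i([t]^\Ob_i\phi\to\phi) &&\ax{obligated factivity}
\end{align*}
To these we add
\[
\Diamond\phi\to\neg\Box\neg\phi,\qquad
\once\phi\to\neg\sofar\neg\phi. \tag*{\ax{dual}}
\]

A \emph{constant specification} $\CS$ is a set of formulas
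$[c_n]_{i_n}\cdots[c_1]_{i_1}\phi$ and
$[c_n]^\Ob_{i_n}\cdots[c_1]^\Ob_{i_1}\phi$, with $n\geq1$ and $\phi$ an axiom,
that is closed under deleting the outermost prefix when $n>1$. This includes
every constant specification of \cite{Gha21}. We fix an arbitrary $\CS$.

The theorems of $\JTO_\CS$ are generated from the axioms and the members of
$\CS$ by modus ponens and by necessitation for $\X$, $\Yw$, $\Box$ and
$\sofar$. We write $\vdash\phi$ for theoremhood, and $T\vdash\phi$ if
$\vdash\bigwedge T_0\to\phi$ for some finite $T_0\subseteq T$.

\paragraph{\textbf{The duality axioms}.}
It is known that a modal calculus with primitive $\Diamond$ can be incomplete
for lack of a duality axiom \cite{Hum04,Tho18}. The next lemma shows that this
happens here. It explains the correction and is not used afterwards.

\begin{lemma}\label{lem:indep}
In the calculus without \ax{dual}, with any constant specification for that
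calculus, neither scheme of \ax{dual} is derivable.
\end{lemma}
\begin{proof}
Evaluate formulas at the integers. Make all atoms false, give $[t]_i\phi$ and
$[t]^\Ob_i\phi$ the value of $\phi$, and let $\X$ and $\Yw$ refer to the next
and the previous integer. Then $\alpha:=\Yw\bot$ is false everywhere. Give
$\until$ and $\since$ their usual clauses, except that the two formulas
$\top\until\alpha$ and $\top\since\alpha$ are declared true everywhere.

The exceptions respect \ax{U1}, \ax{U2}, \ax{S1} and \ax{S2}, and they make
\ax{initial} true. As $\alpha$ is not a negation, $\Box$ and $\sofar$ keep
their usual meaning. So all axioms other than \ax{dual}, and all members of the
constant specification, are true everywhere, and the rules preserve this. Both
schemes of \ax{dual} fail for $\phi=\alpha$. \qed
\end{proof}

\paragraph{\textbf{Basic properties}.}
By \ax{k} and necessitation, each $M\in\{\X,\Yw,\Box,\sofar\}$ is
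\emph{monotone}: $\vdash\phi\to\psi$ implies $\vdash M\phi\to M\psi$.

\begin{lemma}\label{lem:ind}
Suppose $\vdash\gamma\to\neg\psi$.
\begin{enumerate}
\item If $\vdash\gamma\to\X\gamma$, then $\vdash\gamma\to\neg\Diamond\psi$.
\item If $\vdash\gamma\to\Yw\gamma$, then $\vdash\gamma\to\neg\once\psi$.
\end{enumerate}
\end{lemma}
\begin{proof}
In item 1, necessitation and \ax{ind} give $\vdash\gamma\to\Box\gamma$. Hence
$\vdash\gamma\to\Box\neg\psi$ by monotonicity, and \ax{dual} applies. Item 2 is
the same, with $\sofar$ and \ax{past ind}. \qed
\end{proof}

\begin{remark}\label{rem:rules}
This is our only use of \ax{dual}. Conversely, the two rules yield \ax{dual}:
take $\gamma=\Box\neg\psi$ and $\gamma=\sofar\neg\psi$, for which the premises
follow from \ax{U2}, \ax{fun} and \ax{S2}. Both rules are among those stated to
be derivable in \cite[Lemma 3.7]{Gha18}, and the first is also in
\cite[Section 3]{BGS17}. So \ax{dual} adds only what is taken for granted
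there.
\end{remark}

\section{Semantics}\label{sec:semantics}

A \emph{run} on a set $S$ of states is a map $r:\N\to S$. For a non-empty set
$\runs$ of runs, a \emph{point} is a pair $(r,n)\in\runs\times\N$, and
$\Im(\runs)$ is the set of all states $r(n)$. Both semantics have a valuation
with $\nu(w)\subseteq\Prop$ for $w\in\Im(\runs)$. In both, $\bot$ and $\to$ are
classical at every point, and
\begin{align*}
(r,n)&\models p &&\text{iff } p\in\nu(r(n)),\\
(r,n)&\models\X\phi &&\text{iff } (r,n+1)\models\phi,\\
(r,n)&\models\Yw\phi &&\text{iff } n=0 \text{ or } (r,n-1)\models\phi,\\
(r,n)&\models\phi\until\psi &&\text{iff for some $m\geq n$, }
  (r,m)\models\psi \text{ and } (r,k)\models\phi \text{ whenever } n\leq k<m,\\
(r,n)&\models\phi\since\psi &&\text{iff for some $m\leq n$, }
  (r,m)\models\psi \text{ and } (r,k)\models\phi \text{ whenever } m<k\leq n.
\end{align*}
The first semantics treats justifications in the manner of Fitting
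\cite{Fit05}.

\begin{definition}\label{def:F}
An \emph{F-interpreted system} for $\JTO_\CS$ consists of $S,\runs,\nu$ as
above and, for each agent $i$, the following data: a reflexive and transitive
relation $R_i$ on $S$; a relation $R^\Ob_i$ on $S$ that is shift reflexive
(that is, $vR^\Ob_iw$ implies $wR^\Ob_iw$); and sets of formulas $\Ev_i(w,t)$
and $\Ev^\Ob_i(w,t)$, for $w\in S$ and $t$ epistemic or normative respectively.
We require:
\begin{enumerate}
\item $vR_iw$ implies $\Ev_i(v,t)\subseteq\Ev_i(w,t)$;
\item $[c]_i\phi\in\CS$ implies $\phi\in\Ev_i(w,c)$, and
$[c]^\Ob_i\phi\in\CS$ implies $\phi\in\Ev^\Ob_i(w,c)$;
\item $\phi\to\psi\in\Ev_i(w,t)$ and $\phi\in\Ev_i(w,s)$ imply
$\psi\in\Ev_i(w,t\cdot s)$, and likewise for $\Ev^\Ob_i$;
\item $\Ev_i(w,t)\cup\Ev_i(w,s)\subseteq\Ev_i(w,t+s)$;
\item $\phi\in\Ev_i(w,t)$ implies $[t]_i\phi\in\Ev_i(w,!t)$;
\item $\phi\in\Ev^\Ob_i(w,t)$ implies $\neg\phi\notin\Ev^\Ob_i(w,t)$;
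\item $[t]^\Ob_i\phi\to\phi\in\Ev^\Ob_i(w,\ddagger t)$.
\end{enumerate}
We let $(r,n)\models[t]_i\phi$ iff $\phi\in\Ev_i(r(n),t)$ and
$(r',n')\models\phi$ for all points with $r(n)R_ir'(n')$. The clause for
$[t]^\Ob_i\phi$ is the same, with $\Ev^\Ob_i$ and $R^\Ob_i$.
\end{definition}

We write $T\models_\CS\chi$ if, in every such system, $\chi$ is true at each
point where all members of $T$ are true.

\begin{remark}\label{rem:sum}
Condition 4 appears in \cite[Definition 3]{BGS17} but not in
\cite[Definition 4.3]{Gha21}. Soundness requires it. In any system, redefine
$\Ev_i(w,t)$ to be empty when $t$ is a sum and to be $\Fm$ otherwise. The other
six conditions still hold, but $[x]_i\top\to[x+x]_i\top$ is false.
\end{remark}

\begin{lemma}[Soundness]\label{lem:sound}
Every theorem of $\JTO_\CS$ is true at every point of every F-interpreted
system for $\JTO_\CS$.
\end{lemma}
\begin{proof}
The operators $\Box$ and $\sofar$ quantify over the times $m\geq n$ and
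$m\leq n$ of the current run. So the two induction axioms hold by induction
along the run. The other temporal axioms and \ax{dual} are immediate from the
truth clauses, and the rules preserve truth at all points.

The application axioms, \ax{sum} and \ax{no conflicts} follow from conditions
3, 4 and 6. Reflexivity gives \ax{factivity}. Conditions 1 and 5 and
transitivity give \ax{positive introspection}. A state that is
$R^\Ob_i$-accessible from some state is accessible from itself, so
$[t]^\Ob_i\phi\to\phi$ is true at every point with that state. With condition
7, this gives \ax{obligated factivity}. Finally, the members of $\CS$ are true
everywhere, by condition 2 and induction on the number of prefixes. \qed
\end{proof}

\section{Completeness}\label{sec:completeness}

A set $\Gamma$ of formulas is \emph{consistent} if $\Gamma\not\vdash\bot$. Let
$\MCS$ be the set of maximal consistent sets. These are the sets that contain
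all theorems, are closed under modus ponens, and contain exactly one of
$\phi,\neg\phi$ for each $\phi$. By Lindenbaum's lemma every consistent set
extends to one of them, so a formula that belongs to all of them is a theorem.
For $\Gamma\in\MCS$ put
\[
\Gamma^+:=\{\phi\mid\X\phi\in\Gamma\}.
\]

\begin{lemma}\label{lem:succ}
If $\Gamma\in\MCS$, then $\Gamma^+\in\MCS$, and the conditions
$\phi\in\Gamma$, $\Ys\phi\in\Gamma^+$ and $\Yw\phi\in\Gamma^+$ are equivalent.
\end{lemma}
\begin{proof}
The three properties of a maximal consistent set hold for $\Gamma^+$ by
necessitation, \ax{k} and \ax{fun}. The first condition implies the second by
\ax{FP}, and the second implies the third by \ax{sw}. If $\phi\notin\Gamma$,
then \ax{FP} puts $\Ys\neg\phi=\neg\Yw\neg\neg\phi$ in $\Gamma^+$, so
$\Yw\phi\notin\Gamma^+$ by monotonicity. \qed
\end{proof}

The next lemma allows us to begin at time $0$.

\begin{lemma}\label{lem:start}
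If $\not\vdash\chi$, then $\{\Yw\bot,\Diamond\neg\chi\}$ is consistent.
\end{lemma}
\begin{proof}
Let $\gamma:=\Diamond\neg\chi$. By \ax{U2}, $\vdash\neg\chi\to\gamma$ and
$\vdash\X\gamma\to\gamma$. The latter, with \ax{PF} and monotonicity, gives
$\vdash\gamma\to\Yw\gamma$. If $\vdash\gamma\to\neg\Yw\bot$, then
$\vdash\gamma\to\neg\once\Yw\bot$ by Lemma~\ref{lem:ind}. Then \ax{initial}
gives $\vdash\neg\gamma$, and so $\vdash\chi$. \qed
\end{proof}

Now fix $\chi$ with $\not\vdash\chi$, and let $\Sigma$ be the finite set of
subformulas of $\Diamond\neg\chi$. For $\Gamma,\Delta\in\MCS$ define a
\emph{step} by
\[
\Gamma\rightsquigarrow\Delta \quad\text{iff}\quad
\Gamma^+\cap\Sigma=\Delta\cap\Sigma .
\]

\begin{lemma}\label{lem:witness}
For every $\Gamma\in\MCS$ and every formula $\psi$, some set containing
$\Diamond\psi\to\psi$ is reachable from $\Gamma$ in one or more steps.
\end{lemma}
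\begin{proof}
Let $C\subseteq\MCS$ consist of the sets reachable from $\Gamma$ in one or more
steps. Whether $\Delta\in C$ depends only on $\Delta\cap\Sigma$. As $\Sigma$ is
finite, there is a Boolean combination $\gamma$ of its members with
$C=\{\Delta\in\MCS\mid\gamma\in\Delta\}$. Since $\Delta\in C$ implies
$\Delta^+\in C$, we have $\vdash\gamma\to\X\gamma$.

If a member of $C$ contains $\psi$, we are done. Otherwise
$\vdash\gamma\to\neg\psi$, so $\vdash\gamma\to\neg\Diamond\psi$ by
Lemma~\ref{lem:ind}. Then the member $\Gamma^+$ of $C$ contains
$\Diamond\psi\to\psi$. \qed
\end{proof}

By Lemma~\ref{lem:start}, choose $\Gamma_0\in\MCS$ containing $\Yw\bot$ and
$\Diamond\neg\chi$. Go through the formulas $\psi\in\Sigma$ cyclically, each
time applying Lemma~\ref{lem:witness} to the last set obtained and appending
the resulting steps. This gives a sequence
$\Gamma_0\rightsquigarrow\Gamma_1\rightsquigarrow\cdots$ such that
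\begin{equation}\label{eq:witness}
\text{for each $\psi\in\Sigma$, the formula $\Diamond\psi\to\psi$ belongs to
$\Gamma_m$ for infinitely many $m$.}
\end{equation}

\begin{definition}\label{def:model}
The system $\sys_\chi$ has the set of states $\N$ and the single run $r(n)=n$.
Each $R_i$ is equality, each $R^\Ob_i$ is empty, and
\[
\nu(n):=\Prop\cap\Gamma_n,\qquad
\Ev_i(n,t):=\{\phi\mid[t]_i\phi\in\Gamma_n\},\qquad
\Ev^\Ob_i(n,t):=\{\phi\mid[t]^\Ob_i\phi\in\Gamma_n\}.
\]
\end{definition}

This is an F-interpreted system for $\JTO_\CS$. The requirements on the
relations and condition 1 are trivial. Conditions 2--7 hold because $\Gamma_n$
is maximal consistent and so contains $\CS$ and the justification axioms. We
write $n\models\phi$ for truth at $(r,n)$ in $\sys_\chi$.

\begin{lemma}[Truth Lemma]\label{lem:truth}
For all $\theta\in\Sigma$ and $n\in\N$, we have $n\models\theta$ iff
$\theta\in\Gamma_n$.
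\end{lemma}
\begin{proof}
We use induction on $\theta$. Recall that $\Gamma_{n+1}$ and $\Gamma_n^+$ agree
on $\theta$ and its subformulas. Also, $\Gamma_0$ contains $\Yw\bot$, and hence
by monotonicity every formula $\Yw\phi$ and no formula $\Ys\phi$. The cases of
atoms, $\bot$ and $\to$ are immediate.
\begin{itemize}
\item $\theta=[t]_i\phi$. By definition and the induction hypothesis,
$n\models\theta$ iff $\theta\in\Gamma_n$ and $\phi\in\Gamma_n$. The first
conjunct implies the second by \ax{factivity}.

\item $\theta=[t]^\Ob_i\phi$. The claim holds by definition, as $R^\Ob_i$ is
empty.

\item $\theta=\X\phi$. We have $\theta\in\Gamma_n$ iff $\phi\in\Gamma_n^+$ iff
$\phi\in\Gamma_{n+1}$.

\item $\theta=\Yw\phi$. We have $\theta\in\Gamma_0$. By Lemma~\ref{lem:succ},
$\theta\in\Gamma_{n+1}$ iff $\theta\in\Gamma_n^+$ iff $\phi\in\Gamma_n$.

\item $\theta=\phi\since\psi$. By \ax{S2}, $\theta\in\Gamma_0$ iff
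$\psi\in\Gamma_0$. By \ax{S2} in $\Gamma_n^+$ and Lemma~\ref{lem:succ},
\[
\theta\in\Gamma_{n+1}\quad\text{iff}\quad
\psi\in\Gamma_{n+1}\text{ or }
(\phi\in\Gamma_{n+1}\text{ and }\theta\in\Gamma_n).
\]
The truth of $\theta$ obeys the same recursion, so the claim follows by
induction on $n$.

\item $\theta=\phi\until\psi$. By \ax{U2}, for every $k$,
\begin{equation}\label{eq:until}
\theta\in\Gamma_k\quad\text{iff}\quad
\psi\in\Gamma_k\text{ or }
(\phi\in\Gamma_k\text{ and }\theta\in\Gamma_{k+1}).
\end{equation}
If $n\models\theta$ with witness $m\geq n$, then \eqref{eq:until} puts $\theta$
in $\Gamma_m,\Gamma_{m-1},\dots,\Gamma_n$ in turn. Conversely, let
$\theta\in\Gamma_n$. Some $\Gamma_m$ with $m\geq n$ contains $\psi$. For
otherwise all these sets contain $\theta$ by \eqref{eq:until}, hence
$\Diamond\psi\land\neg\psi$ by \ax{U1}, contrary to \eqref{eq:witness}. For the
least such $m$, \eqref{eq:until} gives $\phi\in\Gamma_k$ whenever $n\leq k<m$.
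Thus $n\models\theta$. \qed
\end{itemize}
\end{proof}

\begin{theorem}[Completeness]\label{thm:F}
Let $\JTO_\CS$ include \ax{dual}, and let F-interpreted systems be as in
Definition~\ref{def:F}. For every constant specification $\CS$, finite set of
formulas $T$ and formula $\chi$,
\[
T\models_\CS\chi\quad\text{iff}\quad T\vdash\chi .
\]
\end{theorem}
\begin{proof}
Replacing $\chi$ by $\bigwedge T\to\chi$, we may assume that $T$ is empty.
Soundness is Lemma~\ref{lem:sound}. If $\not\vdash\chi$, then
$0\models\Diamond\neg\chi$ in $\sys_\chi$ by the Truth Lemma, so $\chi$ is
false at some point of $\sys_\chi$. \qed
\end{proof}

\section{Interpreted-neighborhood systems}\label{sec:nbhd}

In the second semantics a term supports sets of states. The states outside
$\Im(\runs)$ are non-normal: any set of formulas may hold at them.

\begin{definition}\label{def:N}
Take $S,\runs,\nu$ as in Section~\ref{sec:semantics}, together with a set
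$\nu(w)\subseteq\Fm$ for each $w\in S\setminus\Im(\runs)$, and families
$N_i(w,t)$ and $N^\Ob_i(w,t)$ of subsets of $S$ for each $w\in\Im(\runs)$. The
\emph{truth set} $\|\phi\|$ consists of the states $w\notin\Im(\runs)$ with
$\phi\in\nu(w)$, and the states $w\in\Im(\runs)$ such that $(r,n)\models\phi$
whenever $r(n)=w$. We let
\[
(r,n)\models[t]_i\phi\text{ iff }\|\phi\|\in N_i(r(n),t),\qquad
(r,n)\models[t]^\Ob_i\phi\text{ iff }\|\phi\|\in N^\Ob_i(r(n),t).
\]
The structure is an \emph{interpreted-neighborhood system} for $\JTO_\CS$ if,
for all $w\in\Im(\runs)$:
\begin{enumerate}
\item $[c]_i\phi\in\CS$ implies $\|\phi\|\in N_i(w,c)$, and
$[c]^\Ob_i\phi\in\CS$ implies $\|\phi\|\in N^\Ob_i(w,c)$;
\item $\|\phi\to\psi\|\in N_i(w,t)$ and $\|\phi\|\in N_i(w,s)$ imply
$\|\psi\|\in N_i(w,t\cdot s)$, and likewise for $N^\Ob_i$;
\item $\|\phi\|\in N_i(w,t)\cup N_i(w,s)$ implies $\|\phi\|\in N_i(w,t+s)$;
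\item $\|\phi\|\in N_i(w,t)$ implies $w\in\|\phi\|$;
\item $\|\phi\|\in N_i(w,t)$ implies $\|[t]_i\phi\|\in N_i(w,!t)$;
\item $\|\phi\|\in N^\Ob_i(w,t)$ implies $\|\neg\phi\|\notin N^\Ob_i(w,t)$;
\item $\|[t]^\Ob_i\phi\to\phi\|\in N^\Ob_i(w,\ddagger t)$.
\end{enumerate}
\end{definition}

We write $T\models^N_\CS\chi$ for consequence at the points of these systems.

\begin{remark}\label{rem:points}
In \cite[Definition 6.2]{Gha21} the clauses assign truth values to the state
$r(n)$ rather than to the point $(r,n)$. This can be ambiguous: on a constant
run, $\Yw\bot$ receives both values. Whenever those clauses are unambiguous,
they agree with ours, by induction on formulas. In the countermodel below no
state occurs twice. So the next theorem also holds if only the unambiguous
systems are admitted.
\end{remark}

\begin{theorem}[Completeness]\label{thm:N}
Let $\JTO_\CS$ include \ax{dual}, and let interpreted-neighborhood systems be
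as in Definition~\ref{def:N}. For every constant specification $\CS$, finite
set of formulas $T$ and formula $\chi$,
\[
T\models^N_\CS\chi\quad\text{iff}\quad T\vdash\chi .
\]
\end{theorem}
\begin{proof}
Again we may assume that $T$ is empty. For soundness, the temporal axioms,
\ax{dual} and the rules are treated as in Lemma~\ref{lem:sound}. Condition 4
gives \ax{factivity}. The other conditions say exactly that $\CS$ and the
remaining justification axioms are true at all points.

Suppose $\not\vdash\chi$, and let $n\models\phi$ still denote truth in
$\sys_\chi$. Keep the run and the valuation of $\sys_\chi$. For each formula
$\phi$ add a new state $w_\phi$ with $\nu(w_\phi):=\{\phi\}$, and put
\begin{gather*}
P_\phi:=\{n\in\N\mid n\models\phi\}\cup\{w_\phi\},\\
N_i(n,t):=\{P_\phi\mid n\models[t]_i\phi\},\qquad
N^\Ob_i(n,t):=\{P_\phi\mid n\models[t]^\Ob_i\phi\}.
\end{gather*}
The set $P_\phi$ determines $\phi$, so
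\begin{equation}\label{eq:nbhd}
P_\phi\in N_i(n,t)\text{ iff }n\models[t]_i\phi,\qquad
P_\phi\in N^\Ob_i(n,t)\text{ iff }n\models[t]^\Ob_i\phi .
\end{equation}
It follows by induction that $\|\phi\|=P_\phi$ for every formula $\phi$. At the
new states this is the definition of $\nu$. At the states in $\N$, the
justification cases are \eqref{eq:nbhd}, and all other clauses are common to
the two semantics.

By \eqref{eq:nbhd}, conditions 1--7 now say that $\CS$ and the justification
axioms are true throughout $\sys_\chi$, which holds by Lemma~\ref{lem:sound}.
So we have an interpreted-neighborhood system for $\JTO_\CS$, and $\chi$ fails
in it at the same point as in $\sys_\chi$. \qed
\end{proof}

\begin{remark}
The translation in \cite[Lemma 6.9]{Gha21} uses no non-normal states. It
therefore gives $p$ and $p\land p$ the same truth set, and cannot preserve the
truth of $[x]_ip\land\neg[x]_i(p\land p)$. The states $w_\phi$ close this gap.
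\end{remark}

\end{document}
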